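\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof of Strongly Consistent Estimation of the
$\phi$-Mixing Coefficients and Their Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering a question of Khaleghi and Lugosi, Yao proved that the sum
$\sum_{m\geq1}\phi(m)\in[0,\infty]$ of the $\phi$-mixing coefficients of a
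real-valued stationary ergodic process has a universal strongly consistent
estimator.  We give a short proof by a different mechanism.  In the
difference $\Pp(B\mid A)-\Pp(B)$ that defines $\phi(m)$, the unknown
$\Pp(B)$ can be replaced by a constant depending only on the set $B$,
without changing the supremum.  What remains is a conditional frequency,
which is controlled from above by orthogonality.  The proof needs no decay
of correlations and treats finite and infinite sums together.  It also shows
that each coefficient $\phi(m)$ can be consistently estimated for every
stationary ergodic process.
\end{abstract}

\section{Introduction}

The coefficients $\phi(m)$ of a stationary process measure how far
conditioning on the past can move the probability of an event at least $m$
steps ahead; see Ibragimov~\cite{Ibragimov1962} and the survey of
Bradley~\cite{Bradley2005}.  Khaleghi and Lugosi~\cite{KhaleghiLugosi2023}
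showed that the sums of the $\alpha$- and $\beta$-mixing coefficients can be
estimated from one stationary ergodic trajectory, and asked the same question
for $\Phi=\sum_{m\geq1}\phi(m)$.  Yao~\cite{Yao2026} answered it
affirmatively.  This note gives a simpler proof of Yao's theorem.

\paragraph{Central mechanism.}
A plug-in estimate of $\Pp(B\mid A)-\Pp(B)$ has to estimate $\Pp(B)$, and
error bounds for that step require information about mixing.  We omit the
step.  Let $\kappa(B)$ be the supremum of the probabilities that stationary
laws assign to $B$.  For an ergodic process, removing a small part of $B$
brings $\kappa$ down almost to $\Pp(B)$.  Hence $\phi(m)$ is also the
supremum of $\Pp(B\mid A)-\kappa(B)$.  A penalized empirical version of this
supremum eventually stays below $\phi(m)$ at all lags at once, and its lower
limit is at least $\phi(m)$.  Fatou's lemma then gives the sum.

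\paragraph{Relation to prior constructions.}
From \cite{KhaleghiLugosi2023,Yao2026} we keep the outer scheme: growing
finite families of cylinder events, Chebyshev's inequality and
Borel--Cantelli along a subsequence for the upper bound, and the ergodic
theorem on fixed events for the lower bound.  Morvai and
Weiss~\cite{MorvaiWeiss2005} likewise pair a universal fluctuation bound for
conditional frequencies with the ergodic theorem to estimate Markov order.
The set function $\kappa$ is a form of the orbit capacity of topological
dynamics~\cite{ShubWeiss1991,LindenstraussWeiss2000}, and the count in
Lemma~\ref{lem:thinning} is an elementary case of the covering argument
familiar from proofs of the ergodic theorem~\cite{KatznelsonWeiss1982}.
Our contribution is the formula for $\phi(m)$ in terms of $\kappa$ and its
use for estimation.

\section{Definitions and main theorem}

Only the law of the process matters, so we take $X_1,X_2,\ldots$ to be the
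coordinates on $\Omega=\R^{\N}$, with the product $\sigma$-field and the left
shift $T$.  A law is stationary if it is $T$-invariant.  Throughout, $\Pp$ is
stationary and ergodic for $T$.  Put $\cF_a^b=\sigma(X_a,\ldots,X_b)$ and
$\cF_a^\infty=\sigma(X_i:i\geq a)$.  For $m\geq1$ let
\[
  \phi(m):=\sup_{j\geq1}\;
  \sup_{\substack{A\in\cF_1^j,\ \Pp(A)>0\\ B\in\cF_{j+m}^\infty}}
  \bigl|\Pp(B\mid A)-\Pp(B)\bigr|,
  \qquad
  \Phi:=\sum_{m\geq1}\phi(m)\in[0,\infty].
\]

\begin{theorem}[Consistency for the sum and for each coefficient]
\label{thm:main}
There are deterministic Borel maps $\widehat\Phi_n:\R^n\to[0,\infty)$ and
$\widehat\phi_{n,m}:\R^n\to[0,1]$, $n,m\geq1$, with the following property.
For every real-valued stationary ergodic process, almost surely, as
$n\to\infty$,
\begin{enumerate}
\item[\textup{(i)}] $\widehat\Phi_n(X_1,\ldots,X_n)\to\Phi$ in $[0,\infty]$;
\item[\textup{(ii)}] $\widehat\phi_{n,m}(X_1,\ldots,X_n)\to\phi(m)$ for every
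$m\geq1$.
\end{enumerate}
\end{theorem}

\paragraph{Related work and scope.}
Part~(i), including the case $\Phi=\infty$, is
\cite[Theorem~2.1]{Yao2026}.  Part~(ii) is obtained there when $\Phi<\infty$
\cite[Corollary~8.2]{Yao2026}.  Estimation of the individual coefficients is
raised as an open problem by Khaleghi~\cite[Sec.~4]{Khaleghi2024} and by
Karagulyan and Alquier~\cite[Appendix~C]{KaragulyanAlquier2025}, and we know
of no earlier proof of (ii) for all stationary ergodic processes.

Beyond elementary probability, the proof uses two classical results.  Write
\[
  S_N(C):=\sum_{i=0}^{N-1}\1_C\circ T^i
\]
for the number of visits to an event $C$ in $N$ steps.  Birkhoff's
theorem~\cite{Birkhoff1931} states that $S_N(C)/N\to\Pp(C)$ almost surely.
The monotone class theorem~\cite[Theorem~3.4]{Billingsley1995} states that a
family of sets which contains an algebra, and is closed under limits of
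monotone sequences, contains the $\sigma$-field generated by that algebra.

\section{A capacity formula for the \texorpdfstring{$\phi$}{phi}-coefficient}

Let $\cC_a^b$ be the countable algebra generated by the events
$\{X_i\leq q\}$ with $a\leq i\leq b$ and $q$ rational.  A \emph{probe} of
\emph{lag} $m$ and \emph{span} $r$ is a tuple $\tau=(m,j,r,A,B)$ with
\[
  m,j\geq1,\qquad r\geq j+m,\qquad A\in\cC_1^j,\qquad B\in\cC_{j+m}^r .
\]
There are countably many probes.  The \emph{capacity} of an event $B$ is
\[
  \kappa(B):=\sup\{\mu(B):\mu\text{ is a stationary law on }\Omega\}.
\]
This number does not depend on $\Pp$, and $\Pp(B)\leq\kappa(B)\leq1$.

\begin{lemma}[Thinning]\label{lem:thinning}
Let $B\in\cC_a^r$ and $b>\Pp(B)$.  For $\ell\geq1$ put
$B_\ell:=B\cap\{S_\ell(B)\leq b\ell\}\in\cC_a^{r+\ell-1}$.  Then
$\kappa(B_\ell)\leq b$, and $\Pp(B\setminus B_\ell)\to0$ as $\ell\to\infty$.
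\end{lemma}

\begin{proof}
Fix $x\in\Omega$.  If $T^ix\in B_\ell$ for some $0\leq i<\ell$, take the
least such $i$.  Every visit to $B_\ell$ during $[0,\ell)$ is then a visit to
$B$ during $[i,i+\ell)$, so
\[
  S_\ell(B_\ell)(x)\leq S_\ell(B)(T^ix)\leq b\ell .
\]
If there is no such $i$, then $S_\ell(B_\ell)(x)=0$.  Integrating against any
stationary $\mu$ gives $\ell\mu(B_\ell)\leq b\ell$.  The second claim holds
because $S_\ell(B)/\ell\to\Pp(B)<b$ almost surely.
\end{proof}

\begin{proposition}[Capacity formula]\label{prop:formula}
For every $m\geq1$,
\[
  \phi(m)=\sup\bigl(\Pp(B\mid A)-\kappa(B)\bigr),
\]
where the supremum runs over the probes of lag $m$ with $\Pp(A)>0$.
\end{proposition}

\begin{proof}
Call the supremum $t$.  Since $\kappa\geq\Pp$, we have $t\leq\phi(m)$.
Conversely, take any probe $(m,j,r,A,B)$ and any $b>\Pp(B)$.  Then
$(m,j,r+\ell-1,A,B_\ell)$ is also a probe, so Lemma~\ref{lem:thinning} gives
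$\Pp(A\cap B_\ell)\leq(b+t)\Pp(A)$; this is trivial if $\Pp(A)=0$.
Let $\ell\to\infty$ and then $b\downarrow\Pp(B)$ to obtain
\begin{equation}\label{eq:linear}
  \Pp(A\cap B)\leq\bigl(\Pp(B)+t\bigr)\Pp(A).
\end{equation}
For fixed $j$, the algebras $\cC_1^j$ and $\bigcup_r\cC_{j+m}^r$ generate
$\cF_1^j$ and $\cF_{j+m}^\infty$, and \eqref{eq:linear} is preserved by
monotone limits in either event.  The monotone class theorem, applied first
in $A$ and then in $B$, extends \eqref{eq:linear} to all $A\in\cF_1^j$ and
$B\in\cF_{j+m}^\infty$.  Using it for both $B$ and $\Omega\setminus B$ gives
$|\Pp(B\mid A)-\Pp(B)|\leq t$ whenever $\Pp(A)>0$.  Thus $\phi(m)\leq t$.
\end{proof}

\section{Construction of the estimator}

Fix an enumeration of the probes.  For $k\geq0$, let $\cT_k$ consist of those
among the first $k$ probes whose span is at most $k$.  For
$\tau=(m,j,r,A,B)$ define
\[
  D_k(\tau):=\frac{S_{4^k}(A\cap B)-3^k}{S_{4^k}(A)+1}-\kappa(B),
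\]
and let
\[
  H_k(m):=\max\bigl(\{0\}\cup
  \{D_k(\tau):\tau\in\cT_k\text{ has lag }m\}\bigr).
\]
Then $H_k(m)$ is a $[0,1]$-valued Borel function of the first
$4^k+k-1\leq5^k$ coordinates, and it vanishes for $m\geq k$.  With
$k(n):=\lfloor\log_5n\rfloor$, set
\[
  \widehat\phi_{n,m}:=H_{k(n)}(m),
  \qquad
  \widehat\Phi_n:=\sum_{m\geq1}\widehat\phi_{n,m}.
\]
These are finite Borel functions of $X_1,\ldots,X_n$, defined without
reference to $\Pp$.

\section{Upper control at all lags}

\begin{proposition}[Eventual underestimation]\label{prop:upper}
Almost surely, for all sufficiently large $k$, the inequality
$H_k(m)\leq\phi(m)$ holds simultaneously for all $m\geq1$.
\end{proposition}

\begin{proof}
Fix $\tau=(m,j,r,A,B)\in\cT_k$ and put $c:=\kappa(B)+\phi(m)\geq0$.  For
$i\geq0$ let
\[
  p_i:=\Pp\bigl(T^{-i}B\mid\cF_1^{i+j}\bigr),
  \qquad
  \xi_i:=\1_{T^{-i}A}\,\bigl(\1_{T^{-i}B}-p_i\bigr).
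\]
We have $p_i\leq c$ almost surely.  Otherwise, conditioning on
$\{p_i>c\}\in\cF_1^{i+j}$ would raise the probability of
$T^{-i}B\in\cF_{i+j+m}^\infty$ from $\Pp(B)$ to more than $\Pp(B)+\phi(m)$.
Consequently, almost surely,
\begin{equation}\label{eq:domination}
  S_{4^k}(A\cap B)-c\,S_{4^k}(A)\leq M:=\sum_{i=0}^{4^k-1}\xi_i .
\end{equation}
Each $\xi_i$ is $\cF_1^{i+r}$-measurable and satisfies $|\xi_i|\leq1$.  Since
$T^{-i}A\in\cF_1^{i+j}$, it also satisfies $\E[\xi_i\mid\cF_1^{i+j}]=0$.
Hence $\E[\xi_i\xi_{i'}]=0$ for $i'\geq i+r$, and
$\E M^2\leq2r\,4^k\leq2k\,4^k$.

If $D_k(\tau)>\phi(m)$, the left side of \eqref{eq:domination} exceeds $3^k$.
By Chebyshev's inequality, this has probability at most
$\E M^2/9^k\leq2k(4/9)^k$.  There are at most $k$ probes in $\cT_k$, and
$\sum_k2k^2(4/9)^k<\infty$.  The Borel--Cantelli lemma finishes the proof.
\end{proof}

\section{The lower bound and completion of the proof}

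\begin{proof}[Proof of Theorem~\ref{thm:main}]
A fixed probe $\tau=(m,j,r,A,B)$ lies in $\cT_k$ for all large $k$.  If
$\Pp(A)>0$, Birkhoff's theorem and $3^k/4^k\to0$ give
$D_k(\tau)\to\Pp(B\mid A)-\kappa(B)$ almost surely.  As there are countably
many probes, Proposition~\ref{prop:formula} shows that, almost surely,
\[
  \liminf_{k\to\infty}H_k(m)\geq\phi(m)\qquad\text{for every }m.
\]
Together with Proposition~\ref{prop:upper} and $k(n)\to\infty$, this
proves~(ii).  On the same event,
\[
  \Phi=\sum_{m\geq1}\lim_{n\to\infty}\widehat\phi_{n,m}
  \leq\liminf_{n\to\infty}\widehat\Phi_n
  \leq\limsup_{n\to\infty}\widehat\Phi_n
  \leq\Phi ,
\]
where the first inequality is Fatou's lemma for series and the last is
Proposition~\ref{prop:upper}.  This chain is valid in $[0,\infty]$ and
proves~(i).
\end{proof}

\begin{corollary}[Shifted and weighted sums]\label{cor:sums}
Let $g_m:[0,1]\to[0,\infty)$, $m\geq1$, be continuous and nondecreasing.
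Then, almost surely,
\[
  \sum_{m=1}^ng_m\bigl(\widehat\phi_{n,m}\bigr)
  \longrightarrow\sum_{m\geq1}g_m\bigl(\phi(m)\bigr)
  \qquad\text{in }[0,\infty].
\]
\end{corollary}

\begin{proof}
Part~(ii), continuity and Fatou's lemma bound the lower limit from below.
Proposition~\ref{prop:upper} and monotonicity bound the upper limit from
above.
\end{proof}

\section{Discussion}

The upper bound in \cite{Yao2026} makes every empirical frequency in a
growing class close to its true value.  That route passes through
$\alpha$-mixing and a covariance summation (Lemmas~5.2 and~5.3 there), so it
applies only when $\Phi<\infty$.  It then uses a cutoff on rare conditioning
events, a perturbation bound for ratios (Lemma~7.2 there), and tolerances
small enough to be added over the lags.

Lemma~\ref{lem:thinning} makes all of these steps unnecessary.  The variables
$\xi_i$ are exactly orthogonal at distance $r$ or more, however slowly the
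process mixes.  Inequality \eqref{eq:domination} is linear in the counts, so
the size of $\Pp(A)$ plays no role.  The bound $H_k(m)\leq\phi(m)$ has no
error term to accumulate.  The upper bound uses only stationarity; ergodicity
enters through the lower bound, for which we claim no rate.

Taking $g_m(u)=u\,\1\{m>d\}$ in Corollary~\ref{cor:sums} recovers the
lag-shifted statement \cite[Corollary~9.2]{Yao2026}.  Taking $g_m(u)=\sqrt u$
gives a universal estimator of $\sum_m\phi(m)^{1/2}$, the series that
controls Samson's concentration inequalities for $\phi$-mixing
processes~\cite{Samson2000}.

\end{document}
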